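# The Limits of Direct Feature Selection from Data with Buried Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genzel and Kutyniok showed that a convex program applied to raw data can select hidden signal variables without knowing the dictionary through which they are observed. We determine how far their sample size can be lowered when the data consist of disjoint peaks buried in noise. Let binary labels depend on $s$ hidden variables, each appearing with height $\theta\ll1$ on an unknown subset of $d$ channels. Their guarantee then asks for $s\theta^{-2}\log d$ samples. We prove that no fixed convex penalty improves this order, whatever the loss and the tuning, although the minimax sample size is only $(s+\theta^{-2})\log d$. The proof rests on a comparison of convex programs with marginal screening that holds for every dictionary. In polynomial time, the sample size is $\min\{s\theta^{-2},s+\theta^{-4}\}$ up to logarithms, with the lower bound conditional on a bipartite planted clique conjecture. Learning the dictionary first therefore starts to pay off when $s$ exceeds about $\theta^{-2}$.

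**Key words.** Convex regularization, feature selection, Gaussian mean width, hidden factors, lower bounds, planted clique.

## 1. Introduction

### 1.1. Motivation: Peaks Below the Baseline Noise

In the framework of Genzel and Kutyniok [15], a label depends on hidden variables $\mathbf s_i\in\mathbb R^p$, such as protein concentrations, of which only a noisy mixture is recorded:
$$y_i=f(\langle \mathbf s_i,z_0\rangle),\qquad x_i=D^\top\mathbf s_i+n_i\in\mathbb R^d,\qquad i=1,\dots,m. \tag{1.1}$$
We call the rows $a_1,\dots,a_p$ of the unknown *dictionary* $D$ *peaks*, and the coordinates of $x_i$ *channels*. The main theorem of [15] says that minimizing a convex loss over a convex set $K$ yields a feature vector $\hat\beta$ with $D\hat\beta\approx z_0$, up to scaling. For $K=RB_1^d$, it requires about $R^2\log d$ samples.

Suppose that $z_0$ is $s$-sparse, the noise has unit variance, and each peak has height about $\theta$ on $b$ channels. The peaks are *buried* if $\theta\ll1\ll b\theta^2$. A single channel is then almost pure noise, while a whole peak measures its hidden variable well. Here $R=\sqrt s/\theta$, so the guarantee needs $s\theta^{-2}\log d$ samples.

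Buried peaks are the example used in [15, Subsec. 1.4] to argue against detecting the peaks first. The authors appeal to Vapnik's principle of solving a problem directly. They also note that their own bound suffers in this situation [15, Rem. 3.4]. This raises three questions.

- **(Q1)** *Can another loss, constraint set or convex penalty reduce the sample size?*
- **(Q2)** *How many samples does the best estimator of any kind need?*
- **(Q3)** *Among efficient methods, when is the direct approach the right one?*

### 1.2. Key Concepts: Two Sources of Information

A relevant channel can be recognized in two ways. If $z_0$ has $s$ equal entries, its correlation with the label is of order $\theta/\sqrt s$, which is visible after $s\theta^{-2}\log d$ samples. Its correlation with the rest of its peak is of order $\theta$, which is visible after $\theta^{-2}\log d$ samples. The rest of the peak is unknown, however, and the correlation with a single other channel is only $\theta^2$.

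We show that convex programs cannot use the second source. Efficient algorithms can use either source, but gain at most logarithmic factors by combining them.

### 1.3. A First Glimpse of the Main Result

**Theorem 1.1.** *Consider binary observations $f=\sqrt{\pi/2}\,\operatorname{sign}$ under assumptions (M1)–(M3) below. Up to constant factors, the following sample sizes are necessary and sufficient for a fixed accuracy.*

| *Estimators* | *Sample size* |
|---|---|
| *any loss with a fixed convex penalty or constraint* | $s\theta^{-2}\log d$ |
| *all estimators* | $(s+\theta^{-2})\log d$ |

*In polynomial time, the order $\min\{s\theta^{-2},\,s+\theta^{-4}\}\log d$ is sufficient. Under Conjecture 2.4, the order $\min\{s\theta^{-2},\,s+\theta^{-4}/\log^6d\}\log d$ is necessary.*

### 1.4. Contributions and Related Work

The upper bound for convex programs comes from [15] and its successor [16]. Our main contributions are the lower bounds for (Q1) and (Q3).

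*Convex programs.* Converse results for a given convex program with isotropic measurements are classical [1]. Celentano and Montanari [10] prove barriers for classes of convex penalties in least squares with $m\asymp d$, and [21] treats separable penalties with rotationally invariant designs. Kelner et al. [18] rule out preconditioned Lasso programs on certain ill-conditioned designs. Our bound covers all convex penalties, all losses and all data-driven tunings at once. It separates them from an efficient estimator by a power of the dimension, already at bounded condition number.

*Learning the dictionary.* Clustering features before regression is an established idea [4, 8], and [11] studies a related model with a bounded number of factors. The scales $\theta^{-2}$ and $\theta^{-4}$ are familiar from unsupervised clustering [9, 13] and sparse PCA [3]. Our upper bounds adapt these ideas.

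*Computational hardness.* The difficulty in (Q3) is that the labels leak information about the peaks and tie all $s$ factors together. The closest work we know is by Azar and Nadler [2]. For classification with one sparse direction, they give a low-degree lower bound in the presence of a few labels. It reaches at most half of the sample size at which screening succeeds. Low-degree evidence for a different gap in sparse regression appears in [7, 19].

We give a reduction that handles polynomially many factors and noiseless labels. It approaches the full screening threshold when the dimension is large. Gaussianizing edges is due to [6, 20], and random rotations and contractions completed by fresh noise are used in [5, 6]. To these we add a construction of $s$ hidden factors with a prescribed Gram matrix from one biclique, and a padding step that simulates the labels' information.

### 1.5. Outline and Notation

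Section 2 states the results and Section 3 draws consequences. Section 4 lists what remains open. The proofs of the theorems are in Section 5.

We write $\|\cdot\|$ for the Euclidean and operator norms and $B_q^d$ for the $\ell^q$-unit ball. The letter $g$ denotes standard Gaussian variables or vectors. The mean width is $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, with $w(\emptyset)=-\infty$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

## 2. Framework and Theoretical Guarantees

### 2.1. Model Assumptions and Problem Formulation

**(M1)** The samples (1.1) are i.i.d., with independent $\mathbf s_i\sim\mathcal N(0,I_p)$ and $n_i\sim\mathcal N(0,I_d)$, and $\|z_0\|=1$. The function $f$ may be random, independently for each sample. The variable $f(g)$ is sub-Gaussian, and $f$ is scaled so that $\mathbb E[f(g)g]=1$.

**(M2)** The peaks have disjoint supports and $\|a_k\|_\infty\le2\theta$, where $\theta\le1$. Each peak has at least $b$ *strong* channels, meaning $|a_{kj}|\ge\theta$. The number $p$ of peaks is arbitrary, and $\|z_0\|_0\le s$. We put $L=b\theta^2$.

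**(M3)** The function $f$, the accuracy $\delta\in(0,\frac14]$ and exponents $0<\alpha_0<\alpha<\frac12$ are fixed. As $d\to\infty$,
$$\theta^{-2}\ge d^{\alpha_0},\qquad sb\le d^\alpha,\qquad L\ge L_0,$$
where $L_0=L_0(f,\delta)$ is a sufficiently large constant.

Assumption (M2) is a version of the well-separated scenario in [15, Subsec. 3.3]. As in that scenario, the channels of a peak need not be adjacent.

Let $X\in\mathbb R^{m\times d}$ and $S\in\mathbb R^{m\times p}$ have rows $x_i$ and $\mathbf s_i$, and denote their columns by $X_j$ and $S_k$. With $\tilde D=\binom{D}{I_d}$ and $\tilde z_0=(z_0,0)$, define
$$\operatorname{err}(\beta)^2:=\|\tilde D\beta-\tilde z_0\|^2=\|D\beta-z_0\|^2+\|\beta\|^2=\mathbb E\big(\langle x_i,\beta\rangle-\langle\mathbf s_i,z_0\rangle\big)^2 .$$
This is the error in the extended signal domain. The proof in [15] controls both of its parts, and the second part is needed there to conclude that the selected channels lie on peaks [15, Rem. 5.2].

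A vector $\beta$ is *accurate* if $\operatorname{err}(\beta)\le\delta$. Such a vector satisfies
$$\|D\beta\|\ge\langle z_0,D\beta\rangle\ge1-\delta>\delta\ge\|\beta\|. \tag{2.1}$$
A sample size is *sufficient* for an estimator if its output is accurate with probability at least $0.9$ in every model obeying (M2). For an optimization program this is required of every minimizer, as in [15]. The constants in Theorem 1.1 depend only on the fixed quantities in (M3).

### 2.2. Direct Estimators and a Comparison Principle

**Definition 2.1.** Let $J:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex, lower semicontinuous and independent of the data. A *direct estimator* with penalty $J$ solves
$$\min_\beta\ \mathcal L(X\beta)+\lambda J(\beta)\qquad\text{or}\qquad\min_\beta\ \mathcal L(X\beta)\ \text{ subject to }J(\beta)\le R,$$
with a finite optimal value. The loss $\mathcal L:\mathbb R^m\to\mathbb R\cup\{\infty\}$ need not be convex. The loss and the parameters $\lambda>0$ and $R$ may depend on the data in any way.

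We say that $J$ *fails* on $(D,z_0,X)$ if, for every accurate $\beta$ with $J(\beta)<\infty$, there is a $\beta'$ with
$$X\beta'=X\beta,\qquad J(\beta')\le J(\beta),\qquad\|D\beta'\|\le\delta .$$

This class contains all programs of [15], as well as the elastic net, OWL, group penalties, the Dantzig selector and maximum-margin classifiers. If $J$ fails, any direct estimator with an accurate minimizer also has a minimizer with $\|D\beta'-z_0\|\ge1-\delta$.

We compare direct estimators with a procedure that sees only one vector $\xi\in\mathbb R^d$. For each integer $i$ with $|i|\le\delta\|\xi\|+1$, let $\beta_i(\xi)$ be the least-norm minimizer of $J$ on
$$\{\beta:\|\beta\|\le\delta,\ \langle\xi,\beta\rangle\ge i\},$$
provided that $J$ is finite somewhere on this set. These vectors form the *screening path* of $\xi$. Computing it requires no knowledge of $D$.

**Theorem 2.2 (Comparison principle).** *Assume only (M1), with an arbitrary dictionary $D$. Let $\delta\in(0,\frac14]$, $u>0$ and*
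$$t=\frac{(1+3\delta)(\sqrt m+2u)+2}{1-2\delta}.$$
*For every penalty $J$, at least one of the following holds.*

1. *$J$ fails with probability at least $1-2(\sqrt d+1)e^{-u^2/2}$.*
2. *For $\xi\sim\mathcal N(tD^\top z_0,\ I_d+D^\top D)$, the screening path contains a vector with $\|D\beta\|>\|\beta\|$ with probability at least $1-2e^{-u^2/2}$.*

The vector $\xi$ is essentially the vector of marginal correlations $X^\top y/\|y\|$ from $t^2\approx m$ noiseless linear observations. Thus a direct estimator can work only if marginal correlations already suffice to find a feature vector carrying more signal than noise.

### 2.3. Lower Bounds

One random dictionary serves for the three main lower bounds.

**Example 2.3.** Let $p=s$ and $z_0=s^{-1/2}(1,\dots,1)$. Assign channel $j$ to the *pool* $k(j)\in\{1,\dots,s\}$ with $k(j)\equiv j \pmod s$. Let $v_1,\dots,v_d$ be i.i.d. Bernoulli variables with mean $\kappa=4sb/d$, and let the $j$-th column of $D$ be $\theta v_je_{k(j)}$. Channel $j$ is *active* if $v_j=1$.

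Under (M3), Chernoff's inequality shows that w.h.p. every peak has $(4+o(1))b$ channels. Hence (M2) holds w.h.p., and the covariance of $x_i$ has its spectrum in $[1,1+5L]$.

The computational bound uses the $k$-part bipartite planted clique conjecture of Brennan and Bresler [5, Conj. 2.3]. As usual for such reductions, algorithms may use real arithmetic and Gaussian samples.

**Conjecture 2.4.** *Split the rows of an $M\times N$ matrix into $k$ known blocks of equal size. Under $H_0$, the entries are independent uniform signs. Under $H_1$, choose one row per block and $k'$ columns uniformly at random, and overwrite their intersection with $+1$. If $M,N$ are polynomially related, $k=o(\sqrt M)$ and $k'=o(\sqrt N)$, then the two error probabilities of every randomized polynomial-time test sum to at least $1-o(1)$.*

**Theorem 2.5.** *Assume (M1) and (M3), fix $\varepsilon\in(0,1)$, and put $c_\alpha=2(1-\sqrt{2\alpha})^2$. In (a)–(c), the model is drawn from Example 2.3.*

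**(a)** *Every penalty $J$ fails w.h.p., uniformly in $J$, if*
$$m\le(1-\varepsilon)\Big(\frac{1-2\delta}{1+3\delta}\Big)^2c_\alpha\,s\theta^{-2}\log d .$$

**(b)** *If $m\le(1-\varepsilon)c_\alpha\theta^{-2}\log d$, then every estimator is inaccurate w.h.p.*

**(c)** *Assume Conjecture 2.4 and $s\le\theta^{-2}/\log^6d$. If*
$$m\le(1-\varepsilon)c_\alpha\,s\theta^{-2}\log d,$$
*then every polynomial-time estimator with input $(X,Sz_0)$ is inaccurate w.h.p. The same therefore holds with input $(X,y)$ for every efficiently samplable $f$.*

**(d)** *For binary observations and $m\le\frac14s\log d$, every estimator is inaccurate w.h.p. in some model obeying (M2).*

### 2.4. Learning the Dictionary First

**Theorem 2.6.** *Assume (M1), (M2) and $L\ge2\cdot10^4$. There are a constant $C=C(f)$ and two estimators, which know only $s$ and $\theta$, such that with probability at least $1-1/d$,*
$$\operatorname{err}(\hat\beta)\le C\sqrt{\frac{s\log d}m}+\frac5{\sqrt L}.$$
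*The first runs in polynomial time and requires $m\ge C\theta^{-4}\log d$. The second uses exhaustive search and requires $m\ge C\theta^{-2}\log d$.*

The last term cannot be avoided. For flat peaks of height $\theta$ on $b$ channels, every $\beta$ has $\operatorname{err}(\beta)\ge(1+L)^{-1/2}$.

## 3. Consequences

### 3.1. When the Direct Approach Is Optimal

Recall that the sample size in [15] is $R^2\log d$, with $R^2=s\theta^{-2}$. Theorem 1.1 shows how far it can be improved under (M2).

- Within the convex framework, only the constant can change.
- Arbitrary estimators reach $R\log d$ at $s=\theta^{-2}$. They never do better, because $s+\theta^{-2}\ge2R$.
- Efficient estimators reach $R^{4/3}\log d$ at $s=\theta^{-4}$. Under Conjecture 2.4, the exponent $4/3$ is optimal, because $s+\theta^{-4}\ge R^{4/3}$.

Under the conjecture, Vapnik's principle is thus correct for efficient methods when $s\le\theta^{-2}/\log^6d$. For $s\gg\theta^{-2}$, it fails unconditionally for all direct estimators. Once $s\ge\theta^{-4}$, learning the dictionary first attains the order $s\log d$ that would be needed if the dictionary were known. Every direct estimator loses a factor $\theta^{-2}$ against it.

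### 3.2. The Leading Constant

The constants in Theorem 2.5(a) and (c) tend to $2$ as $\alpha,\delta,\varepsilon\to0$. This value is sharp.

To see this, take Example 2.3 with $y=Sz_0$ and $m\ge(2+\varepsilon)s\theta^{-2}\log d$. Put $h=(4b\theta\sqrt s)^{-1}$, and maximize $\langle y,X\beta\rangle$ subject to $0\le\beta_j\le h$ and $\sum_j\beta_j=4sbh$. This is an efficient direct estimator. Its solution is $h\mathbf 1_T$, where $T$ indexes the $4sb$ largest scores
$$\langle X_j,y\rangle/\|y\|=\tau_{k(j)}v_j+g_j,\qquad \tau_k=\theta\langle S_k,y\rangle/\|y\|.$$

By (5.3) below, w.h.p. all $\tau_k\ge\sqrt{(2+\varepsilon/2)\log d}$. Then w.h.p. all inactive scores lie below $\sqrt{2\log d}$, and all but $o(sb)$ active scores lie above it. The ratios $|T\cap\operatorname{supp}a_k|/(4b)$ are therefore at most $1+o(1)$ and have average $1-o(1)$. It follows that $\|D\hat\beta-z_0\|=o(1)$, while $\|\hat\beta\|^2=1/(4L)$. So $\hat\beta$ is accurate.

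## 4. Conclusion and Outlook

For buried peaks, direct estimators pay the product of the sparsity and the inverse squared peak height, whereas the sum is enough. Three limitations remain.

- *Computational bound.* It is conditional, and it leaves a gap of at most $\log^6d$ when $\theta^{-2}/\log^6d<s<\theta^{-4}$.
- *Spatial information.* If peaks are known to occupy adjacent channels, smoothing becomes possible and our lower bounds do not apply.
- *Overlapping peaks.* Theorem 2.2 covers them, but we do not have matching upper bounds.

## 5. Proofs

### 5.1. Proof of Theorem 1.1

The lower bounds in the table are Theorem 2.5(a), (b) and (d). For polynomial time, apply (c) with sparsity $\min\{s,\lfloor\theta^{-2}/\log^6d\rfloor\}$ and combine it with (d). Theorem 2.6 gives the upper bounds $(s+\theta^{-2})\log d$ and $(s+\theta^{-4})\log d$.

For the remaining upper bound we use [16, Thms. 1.1 and 2.5] in the following form. Let $\tilde{\mathbf s}$ be standard Gaussian, let $T$ be bounded and convex, and let $z^\natural\in T$. If $m\ge Cw(T)^2$, then with probability at least $0.9$ every least-squares fit $\hat z\in T$ obeys
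$$\|\hat z-z^\natural\|\le C\Big[\big(w(T)^2/m\big)^{1/4}+\big\|\mathbb E(y-\langle\tilde{\mathbf s},z^\natural\rangle)\tilde{\mathbf s}\big\|\Big].$$
Here $C$ depends only on a bound for the sub-Gaussian norm of $y-\langle\tilde{\mathbf s},z^\natural\rangle$.

Choose $b$ strong channels in each peak $k$. Set $\beta_{0,j}=z_{0,k}/(ba_{kj})$ on them and $\beta_{0,j}=0$ elsewhere. Then $D\beta_0=z_0$, $\|\beta_0\|_1\le R:=\sqrt s/\theta$ and $\|\beta_0\|^2\le1/L$.

Take $\tilde{\mathbf s}=(\mathbf s_i,n_i)$, $T=\tilde D(RB_1^d)$ and $z^\natural=\tilde D\beta_0$. The columns of $\tilde D$ have norm at most $\sqrt5$, so $w(T)^2\lesssim R^2\log d$. Moreover, $\mathbb E[y\tilde{\mathbf s}]=\tilde z_0$. Hence the Lasso, which is both direct and efficient, satisfies
$$\operatorname{err}(\hat\beta)\lesssim(s\theta^{-2}\log d/m)^{1/4}+L^{-1/2}.\qquad\square$$

### 5.2. Proof of Theorem 2.2

Write $X=G\tilde D$ with a standard Gaussian matrix $G$. For non-empty $T\subset\rho B_2^{p+d}$, the inequalities of Chevet and Gordon [17] state that
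$$\mathbb E\max_{\|r\|=1}\sup_{z\in T}\langle r,Gz\rangle\le w(T)+\rho\sqrt m,\qquad\mathbb E\min_{\|r\|=1}\sup_{z\in T}\langle r,Gz\rangle\ge w(T)-\rho\sqrt m. \tag{5.1}$$
Both random variables are $\rho$-Lipschitz in $G$. A one-sided deviation of more than $\rho u$ from the mean therefore has probability at most $e^{-u^2/2}$. The same holds for $\sup_{z\in T}\langle g,z\rangle$.

For $R\in\mathbb R$, define the compact convex sets
$$K_R=\{\|\beta\|\le\delta,\ J(\beta)\le R\},\qquad K_R^+=K_R\cap\{\operatorname{err}\le\delta\},\qquad K_R^-=K_R\cap\{\|D\beta\|\le\delta\}.$$
They increase with $R$. The sets $\tilde DK_R^+$ and $\tilde DK_R^-$ lie in the centered balls of radii $1+\delta$ and $2\delta$, respectively. Put
$$w_\pm(R)=w(\tilde DK_R^\pm),\qquad\Delta=(1+3\delta)(\sqrt m+u)+1.$$

**Case 1: $w_-(R)\ge w_+(R)+\Delta$ whenever $K_R^+\neq\emptyset$.** For such $R$, the set $\tilde DK_R^+$ lies in a $d$-dimensional ball of radius $\delta$. Hence $0\le w_+(R)\le\sqrt d$.

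For each integer $0\le i\le\sqrt d$, let $I_i=\{R:i\le w_+(R)<i+1\}$. If $I_i\ne\emptyset$, put
$$U_i=\bigcup_{R\in I_i}K_R^+,\qquad V_i=\bigcap_{R\in I_i}K_R^-.$$
The sets in the intersection are nested, compact and non-empty. So $V_i$ is non-empty, and its support function is the infimum of theirs. Dominated convergence gives $w(\tilde DU_i)\le i+1$ and $w(\tilde DV_i)\ge i+\Delta$.

By (5.1), with probability at least $1-2e^{-u^2/2}$, every unit vector $r$ satisfies
$$\sup_{\beta\in U_i}\langle r,X\beta\rangle\le i+1+(1+\delta)(\sqrt m+u)=i+\Delta-2\delta(\sqrt m+u)\le\max_{\beta\in V_i}\langle r,X\beta\rangle .$$
Since $XV_i$ is compact and convex, this implies $XU_i\subset XV_i$. Take a union bound over $i$.

Now let $\beta$ be accurate with $R=J(\beta)<\infty$. Then $\beta\in K_R^+$, so $R\in I_i$ and $\beta\in U_i$ for some $i$. Hence $X\beta=X\beta'$ for some $\beta'\in V_i\subset K_R^-$. This is the first alternative.

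**Case 2: there is an $R$ with $K_R^+\ne\emptyset$ and $w_-(R)<w_+(R)+\Delta$.** Write $\xi=\tilde D^\top(g+t\tilde z_0)$, so that
$$\langle\xi,\beta\rangle=\langle g,\tilde D\beta\rangle+t\langle z_0,D\beta\rangle.$$
Let $M_\pm=\sup_{\beta\in K_R^\pm}\langle\xi,\beta\rangle$. With probability at least $1-2e^{-u^2/2}$,
$$M_+\ge w_+(R)-(1+\delta)u+(1-\delta)t,\qquad M_-\le w_-(R)+2\delta u+\delta t.$$
On this event, $M_+-M_-\ge(1-2\delta)t-\Delta-(1+3\delta)u=1$.

Put $i=\lfloor M_+\rfloor$. Then $i>M_-$ and $|i|\le\delta\|\xi\|+1$. The point attaining $M_+$ is feasible in the definition of $\beta_i(\xi)$, so $\beta_i(\xi)\in K_R$. Since $\langle\xi,\beta_i(\xi)\rangle>M_-$, this vector is not in $K_R^-$. Therefore $\|D\beta_i(\xi)\|>\delta\ge\|\beta_i(\xi)\|$. $\square$

### 5.3. Proof of Theorem 2.5(a), (b) and (d)

Put $\eta=\sqrt{2\alpha}\in(0,1)$, so that $c_\alpha=2(1-\eta)^2$.

**Lemma 5.1.** *In Example 2.3, let $\xi_j=\tau_{k(j)}v_j+g_j$, where the $\tau_k$ are deterministic with $\tau_k^2\le c_\alpha\log d$. For large $d$, every measurable $\beta=\beta(\xi)$ satisfies*
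$$\mathbb P\big[\|D\beta\|>\|\beta\|\big]\le(s+1)\exp(-\theta^{-2}/8).$$

*Proof.* Given $\xi$, the $v_j$ are independent Bernoulli variables with means
$$P_j=\frac{\kappa\Lambda_j}{1-\kappa+\kappa\Lambda_j}\le\min\{1,2\kappa\Lambda_j\}\le(2\kappa\Lambda_j)^\eta,\qquad\Lambda_j=e^{\tau_{k(j)}\xi_j-\tau_{k(j)}^2/2}.$$
Consequently,
$$\mathbb EP_j^2=\mathbb E[v_jP_j]\le\kappa(2\kappa)^\eta\exp\big(\eta(1+\eta)\tau_{k(j)}^2/2\big).$$
Let $Z_k=\sum_{k(j)=k}P_j^2$. A pool has at most $2d/s$ channels. Using $b\theta^2\le d^\alpha$ and $2\kappa\le8d^{\alpha-1}$, we obtain
$$\theta^2\,\mathbb EZ_k\le64\,d^{\,\alpha+\eta(\alpha-1)+\eta(1+\eta)(1-\eta)^2}=64\,d^{-\eta^2(1-\eta)(\eta+1/2)}\to0.$$
The summands of $Z_k$ are independent and lie in $[0,1]$, so $\mathbb Ee^{Z_k}\le e^{2\mathbb EZ_k}$. Hence $\mathbb P[Z_k>\theta^{-2}/4]\le\exp(-\theta^{-2}/8)$ for large $d$.

The rows of $\bar D=\mathbb E[D\mid\xi]$ have disjoint supports and squared norms $\theta^2Z_k$. Thus $\|\bar D\|\le\frac12$, except with probability $s\exp(-\theta^{-2}/8)$.

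Finally, condition on $\xi$ and normalize $\|\beta\|=1$. The variable $\|(D-\bar D)\beta\|$ has mean at most $\theta/2\le\frac14$. Changing $v_j$ changes it by at most $\theta|\beta_j|$. By McDiarmid's inequality, it exceeds $\frac12$ with probability at most $\exp(-\theta^{-2}/8)$. $\square$

*Proof of (a).* Apply Theorem 2.2 with $u=\log d$. Its vector is $\xi=D^\top(g'+tz_0)+g$, with independent standard Gaussian $g'$ and $g$. Given $g'$, it has the form in Lemma 5.1, with $\tau_k=\theta(t/\sqrt s+g'_k)$. W.h.p.,
$$\max_k|\tau_k|\le\sqrt{(1-\varepsilon)c_\alpha\log d}+O(\theta\log d)\le\sqrt{c_\alpha\log d},$$
and the screening path uses only indices $|i|\le d$.

Apply the lemma to each $\beta_i(\xi)$, taken as zero where undefined. Since $\theta^{-2}\ge d^{\alpha_0}$, the path contains a vector with $\|D\beta\|>\|\beta\|$ with probability $o(1)$, jointly over $D$ and $\xi$. The dictionaries satisfying the second alternative of Theorem 2.2 therefore have probability $o(1)$. All others satisfy the first. None of these bounds depends on $J$. $\square$

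*Proof of (b).* Condition on $S$, on $y$, on the estimator's random seed, and on the component of each $X_j$ orthogonal to $S_{k(j)}$. These are jointly independent of $v$. The remaining data are
$$\langle X_j,S_{k(j)}\rangle/\|S_{k(j)}\|=\theta\|S_{k(j)}\|\,v_j+g_j .$$
W.h.p. $\max_k\|S_k\|\le\sqrt m+\log d$, so Lemma 5.1 applies. The claim follows from (2.1). $\square$

*Proof of (d).* Fix a dictionary of $p=\lfloor d/b\rfloor$ flat peaks. By [14, Lem. 10.12], there are at least $(p/4s)^{s/2}\ge d^{s/4}$ subsets of $\{1,\dots,p\}$ of size $s$ whose pairwise intersections are smaller than $s/2$. Their normalized indicator vectors are more than $1$ apart. Draw $z_0$ uniformly among them.

The matrix $X$ and the estimator's seed are independent of $z_0$. Given both, the estimator has at most $2^m$ possible outputs, and each is accurate for at most one candidate. The average success probability is at most $2^md^{-s/4}\to0$. $\square$

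### 5.4. Proof of Theorem 2.5(c)

Let $\phi_\tau$ be the density of $\mathcal N(\tau,1)$. The next lemma is the rejection-kernel idea of [6, 20].

**Lemma 5.2.** *For $0<q\le\frac12$, let $\psi_{q,\tau}$ be the density proportional to $(\phi_0-q\phi_\tau)_+$. Then*
$$d_{\rm TV}\big(q\phi_\tau+(1-q)\psi_{q,\tau},\ \phi_0\big)\le q\,\mathbb P\Big[g>\frac{\log(1/q)}{|\tau|}-\frac{|\tau|}2\Big].$$

*Proof.* Let $A=\int(q\phi_\tau-\phi_0)_+$, so that $\int(\phi_0-q\phi_\tau)_+=1-q+A$. Both densities in the statement have $L^1$-distance $A$ from $\max\{\phi_0,q\phi_\tau\}$. Their total variation distance is thus at most $A$. Finally, $A\le q\int_{\{q\phi_\tau>\phi_0\}}\phi_\tau$, which is the stated bound. $\square$

One can sample from $\psi_{q,\tau}$ by rejection from $\phi_0$, with acceptance probability at least $\frac12$. Stopping after $d$ trials causes a negligible error.

**Parameters.** An estimator can ignore samples, so we may take $m=\lfloor(1-\varepsilon)c_\alpha s\theta^{-2}\log d\rfloor$. Put
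$$\omega=\lceil\log d\rceil,\quad\gamma=\frac1{10\sqrt{\log d}},\quad k_1=\lceil3600\,m\theta^2\log^2d\rceil,\quad B=\Big\lfloor\frac{m-1}{k_1}\Big\rfloor,\quad n=(sb\omega)^2 .$$
We are given a sign matrix with $k_1+1$ blocks of $B$ rows and with $N=n\omega$ columns. Under $H_1$, it has $k'=4sb\omega$ planted columns.

We have $k_1\asymp s\log^3d$ and $B\asymp\theta^{-2}/\log^2d$. Hence $k_1/B\to0$ and $s\le B$. Also $k'^2/N=16/\omega\to0$, and both dimensions are polynomially related to $d$. So Conjecture 2.4 applies.

Set the last block aside. From the rest we build data $(X,\zeta)$ that, under $H_1$, imitate $(X,Sz_0)$ in Example 2.3.

**Step 1: Gaussian columns.** In the first $2n$ columns, replace each $+1$ by a sample from $\phi_\gamma$ and each $-1$ by a sample from $\psi_{1/2,\gamma}$. By Lemma 5.2, each of the at most $d^2$ unplanted entries is then within $d^{-3}$ of $\mathcal N(0,1)$ in total variation.

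Drawing $2n$ balls from a two-color urn of size $N$ with or without replacement differs by $O(n/N)=o(1)$ in total variation [12, Thm. 4]. Under $H_1$, up to an error $o(1)$, the new columns are therefore i.i.d. given the planted rows, and have the form
$$Y=\gamma\,\iota\,u+\mathcal N(0,I_{k_1B}),\qquad\iota\sim\operatorname{Bernoulli}(k'/N). \tag{5.2}$$
Here $\iota$ indicates a planted column. The unknown vector $u\in\{0,1\}^{k_1B}$ has exactly one non-zero entry per block.

**Step 2: Many factors from one vector.** Draw a standard Gaussian matrix $S^0\in\mathbb R^{m\times s}$ and set
$$\zeta=S^0z_0,\qquad e=\zeta/\|\zeta\|,\qquad P=I_m-ee^\top,\qquad\tau_k=\theta\langle S^0_k,e\rangle .$$
Given $\zeta$, we have $\langle S_k^0,e\rangle\sim\mathcal N(\|\zeta\|/\sqrt s,\,1-1/s)$. Hence w.h.p.
$$\max_k\big|\tau_k-\theta\sqrt{m/s}\big|\le2\theta\log d. \tag{5.3}$$
Compute vectors $o_1,\dots,o_s\in\mathbb R^s$ with the same Gram matrix as $PS_1^0,\dots,PS_s^0$. W.h.p. all $\|o_k\|\le2\sqrt m$.

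For $l=1,\dots,s$, define a signed permutation of $\mathbb R^{k_1B}$ by $E_le_i=\epsilon_{il}e_{i\oplus l}$. Here $\oplus$ is the cyclic shift within a block, and the $\epsilon_{il}$ are independent uniform signs. Since $s\le B$, the vectors $E_1u,\dots,E_su$ have disjoint supports, whichever rows were planted. Thus the matrices $Q_k=\sum_lo_{kl}E_l$ satisfy
$$\langle Q_ku,Q_lu\rangle=k_1\langle PS_k^0,PS_l^0\rangle\qquad\text{for all }k,l. \tag{5.4}$$

Each $Q_k$ is a Rademacher series with coefficients $A_{il}=o_{kl}e_{i\oplus l}e_i^\top$, and $\sum A_{il}A_{il}^\top=\sum A_{il}^\top A_{il}=\|o_k\|^2I$. By [22, Thm. 4.1.1],
$$\mathbb P\big[\|Q_k\|>x\|o_k\|\big]\le2k_1B\,e^{-x^2/2}.$$
So w.h.p. all $\|Q_k\|\le6\sqrt{m\log d}$.

Draw a uniformly random linear isometry $U:\mathbb R^{k_1B}\to e^\perp$ and put
$$T_k=\frac\theta{\gamma\sqrt{k_1}}\,UQ_k,\qquad S_k=\frac{\tau_k}\theta\,e+\frac{UQ_ku}{\sqrt{k_1}}.$$
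The reduction knows $T_k$ but not $S_k$. By the choice of $k_1$, w.h.p. all $\|T_k\|\le1$. Otherwise we stop and accept $H_0$.

By (5.4), conditionally on $S^0$, $u$ and the signs, $S$ has the law of $VS^0$, where $V$ is a uniformly random orthogonal map fixing $\zeta$. Given $\zeta$, the law of $S^0$ is invariant under such maps. Hence $S$ is a standard Gaussian matrix and $Sz_0=\zeta$.

**Step 3: Simulating the labels' information.** Mark each channel $j\le d$ independently with probability $q=n/d$, and assign the next unused column $Y$ to each marked channel. W.h.p. at most $2n$ columns are needed. Otherwise we accept $H_0$.

Put $q'=(q-\kappa)/(1-\kappa)$. With $k=k(j)$ and fresh randomness, set
$$X_j=\begin{cases}T_kY+\mathcal N(0,P-T_kT_k^\top)+\xi_je,\quad\xi_j\sim\phi_{\tau_k},&j\text{ marked},\\[2pt]\mathcal N(0,P)+\xi_je,\quad\xi_j\sim\psi_{q',\tau_k},&j\text{ unmarked}.\end{cases}$$
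Let $v_j=1$ if $j$ is marked and its column is planted. Under (5.2), the $v_j$ are i.i.d. with mean $qk'/N=\kappa$, and are independent of $S$.

Condition on $v$, on $u$ and on Step 2. The columns $X_j$ are then independent.

- If $v_j=1$, then $X_j\sim\mathcal N(\gamma T_ku+\tau_ke,\,I_m)=\mathcal N(\theta S_k,I_m)$.
- If $v_j=0$, then $PX_j\sim\mathcal N(0,P)$ whether or not $j$ is marked. The channel is marked with conditional probability $q'$. So $\xi_j$ is independent of $PX_j$ and has density $q'\phi_{\tau_k}+(1-q')\psi_{q',\tau_k}$.

It remains to replace these mixtures by $\phi_0$. By (5.3), w.h.p. all $|\tau_k|\le r\sqrt{2\log d}$ for a constant $0<r<1-\eta$. Also $q'\le q\le d^{\eta^2-1+o(1)}$. By Lemma 5.2, the total error over all channels is at most
$$d^{\eta^2+o(1)}\ \mathbb P\Big[g>\Big(\frac{1-\eta^2-r^2}{2r}-o(1)\Big)\sqrt{2\log d}\Big].$$
Since $(\eta+r)^2<1$, the fraction exceeds $\eta$, and the error tends to zero.

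Thus, under $H_1$, the law of $(v,X,\zeta)$ is within $o(1)$ in total variation of the law of $(v,X,Sz_0)$ in Example 2.3.

**Step 4: The test.** Run the estimator on $(X,\zeta)$ to obtain $\hat\beta$. For each row $i$ of the spare block, let $W_{ij}$ be its entry in the column assigned to $j$, with $W_{ij}=0$ for unmarked $j$. Reject $H_0$ if
$$\max_i\sum_jW_{ij}\hat\beta_j>\|\hat\beta\|\log d .$$

Under $H_0$, the spare signs are independent of $\hat\beta$ and of the marks. By Hoeffding's inequality, the test rejects with probability at most $Be^{-(\log d)^2/2}\to0$.

Under $H_1$, the planted row of $W$ equals $v$ plus independent signs on the marked inactive channels. W.h.p. these signs contribute at most $\|\hat\beta\|\log d$ in absolute value. If $\hat\beta$ is accurate, then (2.1) gives
$$\langle v,\hat\beta\rangle=\sqrt s\,\theta^{-1}\langle z_0,D\hat\beta\rangle>\theta^{-1}\|\hat\beta\|\ge2\|\hat\beta\|\log d,$$
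and the test rejects.

The two error probabilities thus sum to at most $1-\mathbb P[\hat\beta\text{ is accurate}]+o(1)$, where the probability refers to Example 2.3. Conjecture 2.4 forces this probability to tend to zero. $\square$

### 5.5. Proof of Theorem 2.6

Split the samples into three batches. Let $\hat\Sigma$ and $\hat\Sigma'$ be the empirical second-moment matrices of the first two, both with mean $\Sigma=I_d+D^\top D$. We use Bernstein's inequality in the following form: the batch average of a product of two variables with bounded sub-Gaussian norms deviates from its mean by more than $x\in(0,1]$ with probability at most $2e^{-cmx^2}$. For large $C$, the deviation bounds used by either estimator hold simultaneously with probability at least $1-1/d$.

For non-zero $h\in\{0,\pm1\}^d$, put $\bar h=h/(\theta\|h\|_0)$. Then $\|D\bar h\|_1\le2$ and $\|\bar h\|^2=1/(\theta^2\|h\|_0)$.

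Both estimators first find one vector $h_k\in\{0,\pm1\}^d$ per peak such that, up to a global sign of $h_k$,
$$\|h_k\|_0\ge b\qquad\text{and}\qquad h_{kj}a_{kj}\ge\theta/5\quad\text{for all }j\in\operatorname{supp}h_k. \tag{5.5}$$

**Finding the peaks in polynomial time.** If $m\ge C\theta^{-4}\log d$, all entries of $\hat\Sigma-\Sigma$ are at most $\theta^2/10$ in modulus. Join $j\neq j'$ by an edge if $|\hat\Sigma_{jj'}|\ge\theta^2/2$.

The ends of an edge lie in one peak $k$ and satisfy $|a_{kj}a_{kj'}|\ge0.4\theta^2$. Both entries therefore have modulus at least $\theta/5$, and the sign of $\hat\Sigma_{jj'}$ gives their relative sign. The larger entry exceeds $0.6\theta$ in modulus, so its channel is joined to every other strong channel of the peak. The strong channels themselves form a clique.

Thus each peak yields exactly one component with more than one vertex, and this component contains its strong channels. Propagating signs along edges gives (5.5).

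**Finding the peaks by exhaustive search.** Let $\ell=\lceil100\theta^{-2}\rceil$, so that $100\ell\le b$. If $m\ge C\theta^{-2}\log d$, a union bound over at most $(2d)^{2\ell}$ pairs gives
$$\big|\langle\bar h,\hat\Sigma\bar h'\rangle-\langle D\bar h,D\bar h'\rangle\big|\le0.02 \tag{5.6}$$
for all sign vectors $h,h'$ with $\ell$ non-zero entries. Here we used $|\langle\bar h,\bar h'\rangle|\le0.01$.

If a sign vector $r$ has $100\ell$ non-zero entries, then $\bar r$ is the average of $\bar h$ over its restrictions $h$ to $\ell$ entries. So (5.6) also holds for such vectors. Call $r$ *coherent* if $\langle\bar h,\hat\Sigma\bar h'\rangle\ge0.98$ for all pairs of these restrictions. Any $100\ell$ strong channels of one peak, with their correct signs, form a coherent vector.

Conversely, let $r$ be coherent. Partition its support by peaks, treating channels outside all peaks as singletons. No union of classes has size in $[\ell,99\ell]$, because restrictions inside and outside it would have $\langle D\bar h,D\bar h'\rangle=0$. Adding classes one at a time shows that some class has at least $\ell$ elements, and hence more than $99\ell$. If this class belongs to peak $k$, then
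$$\sum_{l\ne k}|(D\bar r)_l|\le0.02,\qquad|(D\bar r)_k|\ge0.97.$$
The second bound follows from $\|D\bar r\|^2\ge0.96$, which is obtained by averaging over restrictions.

By (5.6), two coherent vectors belong to the same peak exactly when $|\langle\bar r,\hat\Sigma\bar r'\rangle|\ge\frac12$. We can therefore select one representative $r_k$ per peak.

Since $\|\bar r_k\|_\infty\le10^{-4}\theta$, the independent second batch gives
$$\|\hat\Sigma'\bar r_k-D^\top D\bar r_k\|_\infty\le\theta/10\qquad\text{for all }k.$$
Outside peak $k$, the entries of $D^\top D\bar r_k$ have modulus at most $0.04\theta$. Inside it, they equal $a_{kj}(D\bar r_k)_k$, with $0.97\le|(D\bar r_k)_k|\le2$. Let $h_k$ record the signs of those entries of $\hat\Sigma'\bar r_k$ whose modulus is at least $\theta/2$. Then (5.5) holds.

**Regression on the peaks.** By (5.5), $D\bar h_k=c_ke_k$ with $\frac15\le|c_k|\le2$, and $\nu_k:=\|\bar h_k\|^2\le1/L$. The vectors $\tilde D\bar h_k$ are orthogonal, with squared norms $c_k^2+\nu_k\in[\frac1{25},5]$. On the third batch, compute
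$$\hat q_k=\frac{\sum_iy_i\langle x_i,\bar h_k\rangle}{\sum_i\langle x_i,\bar h_k\rangle^2}.$$
Since $\mathbb E[y_i\mathbf s_i]=z_0$, the corresponding population ratio is $q_k=c_kz_{0,k}/(c_k^2+\nu_k)$. Bernstein's inequality gives $\|\hat q-q\|_\infty\le\rho:=C'\sqrt{\log d/m}$.

Let $\hat q^{(s)}$ keep the $s$ entries of largest modulus, or all entries if $p\le s$. The vector $q$ is $s$-sparse, so every discarded entry has $|q_k|\le2\rho$. Hence $\|\hat q^{(s)}-q\|\le\sqrt{5s}\,\rho$.

Output $\hat\beta=\sum_k\hat q_k^{(s)}\bar h_k$. Since
$$\operatorname{err}\Big(\sum_kq_k\bar h_k\Big)^2=\sum_k\frac{z_{0,k}^2\,\nu_k}{c_k^2+\nu_k}\le\frac{25}L,$$
we obtain $\operatorname{err}(\hat\beta)\le5\sqrt s\,\rho+5/\sqrt L$. $\square$
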